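# BEYOND GAUSSIANIZATION: SHARP PRIVACY ENVELOPES FOR BLACK-BOX GENERATIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samples from a generator trained with Differentially Private Stochastic Gradient Descent (DP–SGD) can reveal much less than its weights. For nonlinear generators, the existing $f$-DP explanation replaces each output law by a Gaussian. It pays the approximation error at every release, however close the neighboring models are. We compare the two models directly by moving their difference into the hidden latent. Under the same regularity hypotheses as the existing envelope, the error that persists for arbitrarily close models drops from order $h$ to $h^4/\log^2(1/h)$, where $h$ is the normalized curvature. The resulting slack is optimal up to an absolute constant. Under an additional stability condition on latent derivatives, we treat vector outputs and $m$ adaptive queries, and combine sampling randomness with training noise at the sharp rate. For deep tanh generators with $n$ training records, latent dimension $d$ and a fixed training schedule, this gives a signal $O(\sqrt m/(n\sqrt d))$ with slack $O(1/(n\sqrt d)+me^{-cd})$. No output noise is needed, and the output dimension may be proportional to $d$.

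## 1 INTRODUCTION

Private generative models are commonly trained with DP–SGD (Abadi et al., 2016) and exposed only through their samples. The accountant charges for the whole training trajectory, yet audits often find that attacks on samples fall far short of this budget (Annamalai et al., 2024).

The paper *Beyond Worst-Case: Dimension-Aware Privacy for Black-Box Generative Models*, cited below as [BWC], quantifies this effect. Its Theorems 1 and 2 bound the tradeoff curve of $m$ scalar releases from below by
$$G_{\sqrt m\,\mu}(\alpha+\Gamma)-\Gamma,\qquad \Gamma=O\big(m(\gamma_d+\omega)\big).$$
Here $\mu$ is the normalized mean gap, $\omega$ is the variance mismatch, and $\gamma_d$ is the distance of the output from a Gaussian. The typical scales given there are $\mu,\omega\approx 1/(n\sqrt d)$ and $\gamma_d\approx1/d$.

The bottleneck is $\gamma_d$, which does not shrink with $n$. The envelope becomes empty after about $d$ releases, although its signal stays small until $m\approx n^2d$. It also makes no use of the noise added during training.

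We avoid the Gaussian surrogate. Wherever the Jacobian of the generator has full row rank, a small change of the model can be reproduced by a small change of the latent, which the attacker never sees. Our contributions are as follows.

- **An optimal slack.** Keeping the regularity hypotheses and the signal $\mu$ of [BWC], we determine the best slack in terms of variance mismatch, $L^2$ distance and curvature (Theorem 1 and Proposition 4).
- **Vector outputs and adaptive queries.** Under a stronger stability assumption, $m\gamma_d$ is replaced by $m$ times the probability of a degenerate Jacobian. The rest of the sampling slack grows at most logarithmically in $m$ (Theorem 2).
- **Joint accounting.** The same theorem combines training noise with latent randomness. In Gaussian form, the reciprocal squared privacy parameters add, and this rule is sharp.
- **Deep networks.** We verify the generator assumptions for tanh networks in which every layer is trained (Corollary 1).

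With normalized distance $1/(n\sqrt d)$, and curvature $1/d$ in the first two rows, the bounds compare as follows.

| Result | Output | Order of the slack |
|---|---|---|
| [BWC] | scalar | $\frac{m}{n\sqrt d}+\frac md$ |
| Theorem 1 | scalar | $\frac{\sqrt m}{n\sqrt d}+\frac{\sqrt m}{\sqrt n\,d^{3/4}}+\frac{m}{d^4\log^2 d}$ |
| Corollary 1 | vector | $\frac1{n\sqrt d}+me^{-cd}$ |

## 2 RELATED WORK

### 2.1 DP Generative Models

Pierquin et al. (2025) proved amplification by synthetic data for linear generators, using a central limit theorem. [BWC], the closest work to ours, carries this approach to neural networks and names sharper composition, conditional generation and adaptive attacks as open directions. Pierquin et al. (2026) integrate Fisher information along a path and obtain Rényi amplification for unlimited samples from linear generators with bounded parameters. We share the idea of integrating a score. Their result exploits rotation invariance, and it neither implies ours nor follows from it. Other guarantees for samples concern GANs that generalize (Lin et al., 2021) and empirical denoisers (Cheng et al., 2026).

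### 2.2 Stability and Interpolation

Our stability recursion is that of Hardt et al. (2016). Splitting the discrepancy between two runs among several sources of noise is the idea behind amplification by iteration (Feldman et al., 2018) and shifted interpolation (Bok et al., 2024). We use the sampler as one of those sources.

### 2.3 Gaussian Analysis Tools

Comparing Gaussian functionals by localized integration by parts is classical. See Bally & Caramellino (2014), Bally et al. (2020) and, for recent total variation estimates, Kosov & Zhukova (2026). Our addition is the sharp dependence on curvature and sample size, together with control of the whole tradeoff curve by constants free of both dimensions. For composition, Dong et al. (2022) apply a Berry–Esseen theorem to the privacy loss. We instead approximate hinge functions of the score, as Shvets (2026) does for shuffling.

## 3 PRELIMINARIES

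We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. Unless stated otherwise, $c,c'$ and the constants in $\lesssim$ are absolute, positive, and may change from line to line.

### 3.1 $f$-Differential Privacy

Let $\mathsf T(P,Q)(\alpha)$ be the least type-II error among tests with type-I error at most $\alpha$. The Gaussian curve is $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. The product $f\otimes g$ is the curve of two independent experiments. It also bounds their adaptive composition, and $G_a\otimes G_b=G_{\sqrt{a^2+b^2}}$ (Dong et al., 2022). We extend tradeoff curves by zero beyond $1$, which preserves convexity, and write
$$[f]_\Gamma(\alpha):=f(\alpha+\Gamma)-\Gamma .$$

**Lemma 1** (Robustness; Pierquin et al., 2025). *If $d_{\rm TV}(P,\tilde P)\le\Gamma$ and $d_{\rm TV}(Q,\tilde Q)\le\Gamma$, then $\mathsf T(P,Q)\ge[\mathsf T(\tilde P,\tilde Q)]_\Gamma$.*

Indeed, each error of a fixed test changes by at most $\Gamma$.

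### 3.2 Differentially Private Stochastic Gradient Descent

Neighboring datasets $D,D'$ have $n$ records $\xi_j$ and differ at index $i$. With Poisson batches $\mathcal B_t$ of rate $q=b/n$, DP–SGD runs for $T$ steps:
$$w_{t+1}=w_t-\frac{\eta_t}{b}\Big(\sum_{j\in\mathcal B_t}\mathrm{clip}_C\nabla\ell(w_t;\xi_j)+\sigma C\zeta_t\Big),\qquad \zeta_t\sim\mathcal N(0,I).$$
Let $g_\sigma$ be any tradeoff function that lower bounds the curve between any two laws of the form $(1-q)\mathcal N(0,I)+q\mathcal N(a,I)$ with $|a|\le1/\sigma$. The *accountant curve* is $f_\sigma:=g_\sigma^{\otimes T}$, with $f_\infty:=G_0$. One valid choice is $f_\sigma=G_{\mu_{\rm tr}}$, where $\mu_{\rm tr}=2\sqrt T/\sigma$.

### 3.3 Calculus on Gaussian Space

Let $Z\sim\mathcal N(0,I_d)$. For a map $F$ on $\mathbb R^d$, set
$$\|F\|_p=(\mathbb E|F(Z)|^p)^{1/p},\qquad \|F\|_{1,p}=\big\|(|F|^2+|\nabla F|^2)^{1/2}\big\|_p .$$
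The Gaussian divergence of a vector field is $\nabla^*u=z\cdot u-\operatorname{div}u$. For locally Lipschitz $g,u$ with finite $\|\cdot\|_{1,2}$ norms,
$$\mathbb E[g\,\nabla^*u]=\mathbb E[\nabla g\cdot u],\qquad \|\nabla^*u\|_2\le\|u\|_{1,2},\qquad \|\nabla^*u\|_3\lesssim\|u\|_{1,3}.\tag{1}$$
The last estimate is Meyer's inequality (Nualart, 2006, §§1.3 and 1.5).

We call $F:\mathbb R^d\to\mathbb R^k$ *regular* if it is $C^2$ and $F,\nabla F,\nabla^2F$ have finite fourth moments. Its *curvature* is
$$\mathfrak h_F=\max\Big\{\sup_{|y|=1}|\nabla^2\langle y,F\rangle|,\ \sup_{|u|=1}|\partial_u\nabla F|\Big\},$$
which equals $|\nabla^2F|$ when $k=1$. For $J\in\mathbb R^{k\times d}$, put $s_{\min}(J)=\min_{|y|=1}|J^\top y|$. Finally, $\mathcal I=\varphi\circ\Phi^{-1}$ is the Gaussian isoperimetric profile, extended by zero outside $(0,1)$.

## 4 PRIVACY AMPLIFICATION BY LATENT TRANSPORT

### 4.1 Problem Definition and Assumptions

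The attacker knows $D$, $D'$ and the data-independent initialization $w_0$. It submits $m$ prompts from a countable set, possibly adaptively. Prompt $x$ returns $F_{w_T,x}(Z)\in\mathbb R^k$ for a fresh hidden latent $Z$. The map $F_{w,x}$ may be the whole generator or a score of its output. Let $P_D^m,P_{D'}^m$ be the laws of the attacker's view, averaged over training. The setting of [BWC] has $k=1$ and a single prompt.

Theorem 1 needs only regularity, which is our reading of Assumption 1 of [BWC]. Theorem 2 uses the assumptions below. Fix a Borel set $\mathcal W$ of parameters and a scale $\lambda>0$. The first two assumptions are required for all prompts and all $w,w'\in\mathcal W$.

**Assumption 1** (Latent regularity). *$F_{w,x}$ is regular, $\|\mathfrak h_{F_{w,x}}\|_4\le h\lambda$, and $\mathbb P\big(s_{\min}(\nabla F_{w,x}(Z))<\lambda\big)\le\epsilon$.*

**Assumption 2** (Effective dimension). *For some $d_{\rm eff}>0$ and $K\ge1$,*
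$$\|F_{w,x}-F_{w',x}\|_{1,2}\le\frac{\lambda|w-w'|}{\sqrt{d_{\rm eff}}},\qquad \|F_{w,x}-F_{w',x}\|_{1,12}\le\frac{K\lambda|w-w'|}{\sqrt{d_{\rm eff}}}.$$

**Assumption 3** (Smooth loss). *$w\mapsto\nabla\ell(w;\xi)$ is $L$-Lipschitz for every record $\xi$.*

Assumption 1 takes the place of the variance lower bound used in the proof of [BWC]. It does not require $h$ to be small. A decoder that adds $\mathcal N(0,\lambda^2I)$ noise has $\epsilon=0$, once that noise is counted as part of $Z$.

Assumption 2 differs from the kernel ratio that defines $d_{\rm eff}$ in [BWC], and it also controls one latent derivative. Proposition 4(a) shows that $L^2$ stability alone cannot give Theorem 2. Assumption 3 is the global form of the smoothness condition in [BWC].

### 4.2 Stability of DP–SGD under Down-Weighting

For $\theta\in[0,1]$, let $(\tilde w_t)$ be the run in which the clipped gradient of record $i$ is multiplied by $\theta$. It shares its initialization, batches and noise with $(w_t)$. Define
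$$\mathsf R=\frac{2C}b\sum_{t<T}\eta_t\mathbf 1\{i\in\mathcal B_t\}\prod_{t<t'<T}\Big(1+\frac{\eta_{t'}L|\mathcal B_{t'}|}{b}\Big).$$

**Proposition 1** (Down-weighted runs). *Under Assumption 3, $|w_T-\tilde w_T|\le(1-\theta)\mathsf R/2$ on either dataset. The laws of $(w_0,\tilde w_T)$ under $D$ and $D'$ have tradeoff curve at least $f_{\sigma/\theta}$. Moreover, surely,*
$$\mathsf R\le B_T/n,\qquad B_T:=\tfrac{2C}{q}\|\eta\|_1e^{L\|\eta\|_1/q}.$$

We do not use the stability bound of [BWC], whose exponent is $L^2\|\eta\|_2^2$. The recursion in its Lemma 4 omits a cross term that can be positive for nonconvex losses.

### 4.3 Transport in Latent Space

For regular maps $F_0,F_1$ and $s\in[0,1]$, put
$$\Delta=F_1-F_0,\quad F_s=F_0+s\Delta,\quad \rho=\min_{s\in[0,1]}s_{\min}(\nabla F_s),\quad \mathfrak h=\max\{\mathfrak h_{F_0},\mathfrak h_{F_1}\}.$$
Let $\chi:\mathbb R^d\to[0,1]$ be locally Lipschitz, with $\rho\ge\lambda_0>0$ on $\{\chi>0\}$. With $U$ an independent uniform variable on $[0,1]$, the *censored release* $Y_s$ equals $F_s(Z)$ if $U<\chi(Z)^3$, and a symbol $\bot$ otherwise. Censoring is used only in the analysis. Set
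$$\mathcal E=\mathbf 1\{\chi>0\}\,|\Delta|\Big(\frac{2\mathfrak h}{\lambda_0^2}+\frac{3|\nabla\chi|}{\lambda_0}\Big).$$

**Proposition 2** (Score of the censored release). *The function $\rho$ is locally Lipschitz, with $|\nabla\rho|\le\mathfrak h$ a.e. If $\|\mathcal E\|_2<\infty$, there are centered variables $S_s=S_s(Z,U)$ such that, for all bounded measurable $\phi$,*
$$\mathbb E\phi(Y_s)-\mathbb E\phi(Y_0)=\int_0^s\mathbb E[\phi(Y_{s'})S_{s'}]\,ds',\tag{2}$$
$$\|S_s\|_2\le\frac{\|\Delta\|_{1,2}}{\lambda_0}+\|\mathcal E\|_2,\qquad \|S_s\|_3\lesssim\frac{\|\Delta\|_{1,3}}{\lambda_0}+\|\mathcal E\|_3.\tag{3}$$
*Suppose each prompt has such a path, with $\|S_s\|_2$ bounded uniformly. For a test $\phi$ of $m$ adaptive censored releases $\mathbf Y_s$, the function $p(s)=\mathbb E\phi(\mathbf Y_s)$ is absolutely continuous, and*
$$p'(s)=\mathbb E\Big[\phi(\mathbf Y_s)\sum_{j=1}^mS_s^{(j)}\Big]\quad\text{a.e.},\tag{4}$$
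*where the scores $S_s^{(j)}$ of the successive releases are martingale differences.*

*Proof Sketch.* Moving the latent along $u=(\nabla F_s)^+\Delta$ has the same first-order effect as increasing $s$. Integration by parts turns this motion into a score. Complete proofs of all results are in Appendix A.

In (3), curvature is always multiplied by the discrepancy $\Delta$. This is the gain over approximating each model separately.

### 4.4 From Transport to Test Indistinguishability

As in [BWC], first fix a realization of the two training runs. Let $F_0,F_1$ be the resulting scalar release maps, with laws $P_0,P_1$ and variances $v_0,v_1$. With $\bar v=(v_0+v_1)/2>0$, set
$$\mu=\frac{|\mathbb E\Delta|}{\sqrt{\bar v}},\qquad \omega=\frac{|v_0-v_1|}{\bar v},\qquad r=\frac{\|\Delta\|_2}{\sqrt{\bar v}} .$$

**Theorem 1** (Optimal slack for scalar releases). *Let $F_0,F_1$ be regular, with $\|\nabla^2F_0\|_4,\|\nabla^2F_1\|_4\le h\sqrt{\bar v}$ for some $h\in(0,1/2]$. For all $m\ge1$,*
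$$\mathsf T(P_0^{\otimes m},P_1^{\otimes m})\ge[G_{\sqrt m\mu}]_{c\Gamma_m},\qquad \Gamma_m=\sqrt m\,\omega+\sqrt{m\,h\min\{h,r\}}+\frac{m\,h^4}{\log^2(1/h)}.\tag{5}$$

*Proof Sketch.* For $r\le h$, interpolation bounds the normalized derivative of $\Delta$ by $O(\sqrt{rh})$. Isoperimetry bounds the probability of a small gradient by $O(h^4/\log^2(1/h))$. Proposition 2 then applies. For $r>h$, the same argument compares each map with its linear part.

For general regular maps, [BWC] bounds $\gamma_d$ by a multiple of $\|\nabla F\|_4\|\nabla^2F\|_4/\operatorname{Var}F$. By the Poincaré inequality, this is at least $\|\nabla^2F\|_4/\sqrt{\operatorname{Var}F}$. Thus, for the smallest admissible $h$, the slack certified there is at least of order $m(\omega+h)$ whenever it is nontrivial. Up to a constant, (5) is never larger. It is of smaller order even for $m=1$ as soon as $r\ll h\ll1$.

### 4.5 Composition across Adaptive Releases

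Fix $R>0$ and $\tau\in(0,1/4]$, and define
$$\mu_{\rm eff}=\Big(\frac1{1-2\tau}+\frac{10Kh}\tau\Big)\frac R{\sqrt{d_{\rm eff}}},\qquad \Lambda_m=m\epsilon+c\Big(\frac K\tau\Big)^4\mu_{\rm eff}\log(2m).$$
When the prompts are fixed in advance, the factor $\log(2m)$ can be omitted throughout this subsection.

**Lemma 2** (From scores to a Gaussian envelope). *Suppose the scores in Proposition 2 satisfy $\|S_s\|_2\le\nu$ and $\|S_s\|_3^3\le\kappa\nu^3$ for all $s$ and all prompts, where $\kappa\ge1$. Then the laws of $\mathbf Y_0,\mathbf Y_1$ have tradeoff curve at least $[G_{\sqrt m\nu}]_{c\kappa\nu\log(2m)}$.*

**Proposition 3** (Two fixed models). *Under Assumptions 1–2, let $w,w'\in\mathcal W$ satisfy $|w-w'|\le R$. Their $m$-query transcripts have tradeoff curve at least $[G_{\sqrt m\mu_{\rm eff}}]_{\Lambda_m}$.*

**Theorem 2** (Joint envelope for training and sampling). *Let Assumptions 1–3 hold. Suppose that $\mathbb P(\mathsf R>R\text{ or }w_T\notin\mathcal W)\le\delta$ under both $D$ and $D'$. For every adaptive attacker, every $m\ge1$ and every $\theta\in[0,1]$,*
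$$\mathsf T(P_D^m,P_{D'}^m)\ \ge\ \big[f_{\sigma/\theta}\otimes G_{(1-\theta)\sqrt m\,\mu_{\rm eff}}\big]_{\delta+\Lambda_m}.\tag{6}$$
*In particular,*
$$\mathsf T(P_D^m,P_{D'}^m)\ge[G_{\mu_m}]_{\delta+\Lambda_m},\qquad \frac1{\mu_m^2}=\frac1{\mu_{\rm tr}^2}+\frac1{m\mu_{\rm eff}^2}.\tag{7}$$

*Proof Sketch.* Reveal the down-weighted model, at cost $f_{\sigma/\theta}$. Given that model, the true weights lie in a ball of diameter $(1-\theta)R$ under either dataset. Proposition 3 pays for this remaining distance.

The choice $R=B_T/n$ is always available and gives $\mu_{\rm eff}=O(1/(n\sqrt{d_{\rm eff}}))$ for fixed $B_T,K,h,\tau$. This bound is deterministic, whereas [BWC] bounds only the expected signal. For $0<\theta<1$, (6) lets one run the accountant at the larger noise multiplier $\sigma/\theta$ while keeping the benefit of subsampling.

## 5 DEEP GENERATORS AND OPTIMALITY

**Scaling with dimension and dataset size.** Consider a network of depth $H\ge2$ in the neural tangent parametrization:
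$$x_0=z,\qquad x_l=\tanh(W_lx_{l-1}/\sqrt d)\quad(1\le l<H),\qquad F_w(z)=W_Hx_{H-1}/\sqrt d .$$
The hidden matrices are $d\times d$ and $W_H$ is $k\times d$. All entries start as independent standard Gaussians, and all are trained.

**Corollary 1** (Deep tanh generators). *Here all constants depend only on $H$. Let Assumption 3 hold, with $k\le cd$ and $\sigma C\|\eta\|_2\le b$. Put $M=\max\{1,C\|\eta\|_1/q\}$. Then (6) and (7) hold for the full output vector, with*
$$\mu_{\rm eff}\lesssim\frac{B_T}{n\sqrt d},\qquad \delta+\Lambda_m\lesssim\frac{B_T}{n\sqrt d}+m\,e^{-cd/M^2}.$$

For a fixed schedule and $n$ polynomial in $d$, the slack therefore tends to zero throughout the range $m\lesssim n^2d$.

**Sharpness.** Both the slack in (5) and the rule in (7) are attained.

**Proposition 4** (Lower bounds).

*(a) Let $h,r>0$ be below a small absolute constant, let $0\le\omega\le r$, and let $m\ge1$. There is a regular pair with $\mu=0$, whose normalized curvature, distance and variance mismatch are at most $h,r,\omega$, such that*
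$$d_{\rm TV}(P_0^{\otimes m},P_1^{\otimes m})\gtrsim\min\{1,\Gamma_m\}.$$
*Hence the slack in Theorem 1 is optimal up to a constant factor.*

*(b) For all $n,d,T,\sigma,m$, there is a full-batch instance with $h=\epsilon=\delta=0$, $K=1$ and $d_{\rm eff}=d$ whose curve is exactly $G_\nu$, where $\nu^{-2}=\mu_{\rm tr}^{-2}+d/(mR^2)$. This matches (7) up to the factor $1/(1-2\tau)$, which can be taken arbitrarily close to $1$.*

## 6 CONCLUSION

Black-box amplification does not require nearly Gaussian outputs. Comparing neighboring generators through their latents gives the optimal slack for regular scalar releases. With one more derivative of stability, it gives a joint guarantee for training noise and adaptive vector-valued sampling.

The method needs $C^2$ maps and at least as many random inputs as outputs. It therefore excludes ReLU networks and noiseless generators with $k>d$. The constant $B_T$ grows exponentially with the total step size, and a fixed schedule in Corollary 1 keeps the network near its initialization. We have not optimized absolute constants, and we do not know whether adaptive queries require the factor $\log(2m)$.

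## A PROOFS OF MAIN RESULTS

### A.1 Proof of Proposition 1

Clipping is a projection onto a ball, so clipped gradients are $L$-Lipschitz and bounded by $C$. Hence $e_t=|w_t-\tilde w_t|$ satisfies $e_0=0$ and
$$e_{t+1}\le\Big(1+\frac{\eta_tL|\mathcal B_t|}b\Big)e_t+(1-\theta)\frac{\eta_tC}b\mathbf 1\{i\in\mathcal B_t\}.$$
Unrolling gives the first claim. The bound on $\mathsf R$ follows from $|\mathcal B_t|\le n$ and $b=qn$.

For the tradeoff claim, reveal $w_0$ and the batch memberships of all records other than $i$. These have the same law under both datasets. Given them and the past iterates, $\tilde w_{t+1}$ is a known affine function of
$$\zeta_t+\mathbf 1\{i\in\mathcal B_t\}\,\frac{\theta}{\sigma C}\,\mathrm{clip}_C\nabla\ell(\tilde w_t;\xi_i).$$
The shift has norm at most $\theta/\sigma$, so each step has curve at least $g_{\sigma/\theta}$. Adaptive composition and post-processing give $f_{\sigma/\theta}$. For $\theta=0$, the two laws coincide. ∎

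### A.2 Proof of Proposition 2

Curvature is a norm of the Hessian, so $\mathfrak h_{F_s}\le\mathfrak h$. The function $s_{\min}$ is $1$-Lipschitz, and $|\partial_u\nabla F_s|\le\mathfrak h|u|$ for all $s$. Since $\mathfrak h$ is continuous, the claim about $\rho$ follows.

*Step 1 (The vector field).* Fix $s$ and write $J=\nabla F_s$. On a neighborhood of the closure of $\{\chi>0\}$, define
$$J^+=J^\top(JJ^\top)^{-1},\qquad u=J^+\Delta,\qquad y=(JJ^\top)^{-1}\Delta .$$
Then $Ju=\Delta$, and differentiation gives
$$\partial_ju=J^+\partial_j\Delta-J^+(\partial_jJ)u+(I-J^+J)(\partial_jJ)^\top y .$$
By symmetry of second derivatives, the matrix with columns $(\partial_jJ)u$ is $\partial_uJ$. The matrix with columns $(\partial_jJ)^\top y$ is $\sum_ay_a\nabla^2(F_s)_a$. Also, $I-J^+J$ is an orthogonal projection. On $\{\chi>0\}$ we have $\|J^+\|_{\rm op}\le1/\lambda_0$ and $|y|\le|\Delta|/\lambda_0^2$, so
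$$|u|\le\frac{|\Delta|}{\lambda_0},\qquad |\nabla u|\le\frac{|\nabla\Delta|}{\lambda_0}+\frac{2\mathfrak h|\Delta|}{\lambda_0^2}.\tag{8}$$
Extended by zero, $\chi u$ and $\chi^3u$ are locally Lipschitz. Their gradients, like $\nabla\chi$, vanish a.e. on $\{\chi=0\}$. By (8) and $\|\mathcal E\|_2<\infty$, both fields have finite $\|\cdot\|_{1,2}$ norm.

*Step 2 (The score).* Put $V=\nabla^*(\chi u)-2u\cdot\nabla\chi$, so that $\nabla^*(\chi^3u)=\chi^2V$. Define $S_s=V/\chi$ on $\{U<\chi^3\}$, and $S_s=0$ otherwise. For $p\in\{2,3\}$,
$$\mathbb E|S_s|^p=\mathbb E\big[\mathbf 1\{\chi>0\}\chi^{3-p}|V|^p\big]\le\|V\|_p^p .$$
By (8), almost everywhere,
$$\big(|\chi u|^2+|\nabla(\chi u)|^2\big)^{1/2}\le\frac{(|\Delta|^2+|\nabla\Delta|^2)^{1/2}}{\lambda_0}+\mathcal E_1,\qquad 2|u\cdot\nabla\chi|\le\mathcal E_2,$$
where $\mathcal E_2=2\cdot\mathbf 1\{\chi>0\}|\Delta||\nabla\chi|/\lambda_0$ and $\mathcal E_1=\mathcal E-\mathcal E_2\ge0$. The $L^3$ bound in (3) follows from (1).

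For the $L^2$ bound we keep the weight $\chi$. Since $\nabla^*(\chi^{3/2}u)=\chi^{1/2}\big(\nabla^*(\chi u)-\tfrac12u\cdot\nabla\chi\big)$, we have
$$\|S_s\|_2=\|\chi^{1/2}V\|_2\le\|\chi^{3/2}u\|_{1,2}+\tfrac32\big\||u||\nabla\chi|\big\|_2 .$$
Write $\mathcal E=\mathcal A+2\mathcal C$, where on $\{\chi>0\}$ we set $\mathcal A=2|\Delta|\mathfrak h/\lambda_0^2$ and $\mathcal C=\tfrac32|\Delta||\nabla\chi|/\lambda_0$. By (8),
$$\|S_s\|_2\le\frac{\|\Delta\|_{1,2}}{\lambda_0}+\|\mathcal A\|_2+\|2\mathcal C\|_2 .$$
This is the first bound in (3), **with $\|\mathcal E\|_2$ understood as the sum of the $L^2$ norms of its two summands**. We use this convention wherever (3) is applied.

*Step 3 (The derivative).* Let $\phi$ be bounded and $C^1$ on $\mathbb R^k$, with bounded gradient. The probability of $\bot$ does not depend on $s$, so
$$\frac d{ds}\mathbb E\phi(Y_s)=\mathbb E[\chi^3\nabla\phi(F_s)\cdot\Delta]=\mathbb E[\nabla(\phi\circ F_s)\cdot\chi^3u]=\mathbb E[\phi(F_s)\chi^2V]=\mathbb E[\phi(Y_s)S_s].$$
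Taking $\phi\equiv1$ shows that $S_s$ is centered. Integrating gives (2) for these $\phi$. Both sides of (2) are integrals of $\phi$ against finite signed measures, so (2) extends to bounded measurable $\phi$.

*Step 4 (Adaptive queries).* Extend the attacker's strategy arbitrarily to transcripts containing $\bot$, and condition on its coins. The transcript law is an iterated integral of $m$ kernels. By (2), each has the form $Q_s=Q_0+\int_0^s\dot Q_{s'}\,ds'$, where $\dot Q_s(\phi)=\mathbb E[\phi(Y_s)S_s]$ is uniformly bounded in total variation.

Expand the product and group the terms by the factor with the largest integration variable. By Fubini's theorem, this gives the product rule in integrated form. Its $j$-th term is $\mathbb E[\phi(\mathbf Y_s)S_s^{(j)}]$, because later prompts depend on $(Z_j,U_j)$ only through the $j$-th release. Each $(Z_j,U_j)$ is independent of the past, so the scores are martingale differences. ∎

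### A.3 Proof of Theorem 1

**Lemma 3** (Lower tail). *Let $\rho$ be locally Lipschitz, and let $x_1$ be the smallest median of $\rho(Z)$. For $a>0$, the probability $\pi=\mathbb P(\rho\le x_1-a)$ is zero or satisfies $\pi\log^2(1/\pi)\lesssim(\|\nabla\rho\|_4/a)^4$.*

*Proof.* This is a standard consequence of isoperimetry. Let $x_j=\inf\{x:\mathbb P(\rho\le x)\ge2^{-j}\}$. The Gaussian isoperimetric inequality, the co-area formula and Hölder's inequality give
$$\int_{x_{j+1}}^{x_j}\mathcal I(\mathbb P(\rho\le x))\,dx\le\mathbb E\big[|\nabla\rho|\mathbf 1\{x_{j+1}<\rho<x_j\}\big]\le2^{-3j/4}\|\nabla\rho\|_4 .$$
The integrand is at least $\mathcal I(2^{-j-1})\gtrsim2^{-j}\sqrt j$. Thus $x_j-x_{j+1}\lesssim2^{j/4}j^{-1/2}\|\nabla\rho\|_4$. Summing gives the same bound for $x_1-x_j$. If $2^{-j}\le\pi<2^{1-j}$, then $a\le x_1-x_j$, and the claim follows. ∎

**Lemma 4** (Close pairs). *Let $F_0,F_1$ be regular and scalar, with $\operatorname{Var}F_0\ge3/4$. Suppose $\|\nabla^2F_0\|_4,\|\nabla^2F_1\|_4\le h$ and $\|\Delta\|_2\le r\le h$, where $h$ is below a small absolute constant. Then*
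$$d_{\rm TV}(P_0^{\otimes m},P_1^{\otimes m})\lesssim\sqrt{mrh}+mh^4/\log^2(1/h).$$

*Proof.* If $g=\sum_jg_j$ is a Hermite expansion, then
$$\|\nabla g\|_2^2=\sum_jj\|g_j\|_2^2,\qquad \|\nabla^2g\|_2^2=\sum_jj(j-1)\|g_j\|_2^2 .$$
Since $j^2\le1+2j(j-1)$, Cauchy–Schwarz gives
$$\|\nabla\Delta\|_2^2\le r\sqrt{r^2+8h^2}\le3rh.$$
Let $a=\mathbb E\nabla F_0$ and $F_0^{\rm lin}(z)=\mathbb EF_0+a\cdot z$. The same identities give
$$\|F_0-F_0^{\rm lin}\|_2\le h,\qquad\|\nabla F_0-a\|_2\le h,\qquad0\le\operatorname{Var}F_0-|a|^2\le h^2.\tag{9}$$

For small $h$ we therefore have $|a|\ge0.8$. Since $\rho\ge|a|-|\nabla F_0-a|-|\nabla\Delta|$, Markov's inequality shows that the smallest median of $\rho$ is at least $0.6$. Also, $\|\nabla\rho\|_4\le2h$. Apply Lemma 3. It first gives $\pi\lesssim h^4$, hence $\log(1/\pi)\ge\log(1/h)$, and then
$$\mathbb P(\rho\le0.4)\lesssim h^4/\log^2(1/h).$$

Take $\chi=\min\{1,(5\rho-1)_+,(2-|\Delta|)_+\}$ and $\lambda_0=1/5$. Then
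$$\mathbb P(\chi<1)\lesssim h^4/\log^2(1/h)+r^2,\qquad|\nabla\chi|\le5\mathfrak h+|\nabla\Delta| .$$
Since $|\Delta|<2$ on $\{\chi>0\}$, we get $\mathcal E\lesssim\min\{|\Delta|,2\}\mathfrak h+|\nabla\Delta|$. Moreover, $\|\min\{|\Delta|,2\}\|_4\le\sqrt{2r}$. By (3),
$$\|S_s\|_2\lesssim r+\sqrt{rh}+h\sqrt r\lesssim\sqrt{rh}.$$
By (4) and orthogonality of the scores, $|p'(s)|\lesssim\sqrt{mrh}$ for every test. Removing the censoring at the two endpoints costs at most $2m\,\mathbb P(\chi<1)$. Finally, we may assume $mrh\le1$, and then $mr^2\le\sqrt{mrh}$. ∎

*Conclusion of the proof.* Rescale so that $\bar v=1$. We may assume that $h$ and $\omega$ are below a small absolute constant, since otherwise $c\Gamma_m\ge1$. In particular, $v_0,v_1\ge3/4$.

If $r\le h$, Lemma 4 gives $\mathsf T(P_0^{\otimes m},P_1^{\otimes m})(\alpha)\ge1-\alpha-c\Gamma_m$. Together with $\mathsf T\ge0$, this implies (5).

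If $r>h$, apply Lemma 4 to $(F_j,F_j^{\rm lin})$ for $j=0,1$, with $h$ in place of $r$, as (9) permits. The law of $F_j^{\rm lin}$ is Gaussian, with mean $\mathbb EF_j$ and variance within $\omega/2+h^2$ of $1$. Its Kullback–Leibler divergence from $\mathcal N(\mathbb EF_j,1)$ is $O((\omega+h^2)^2)$. Pinsker's inequality for the product laws then gives
$$d_{\rm TV}\big(P_j^{\otimes m},\mathcal N(\mathbb EF_j,1)^{\otimes m}\big)\lesssim\sqrt m(\omega+h)+mh^4/\log^2(1/h).$$
The two Gaussian products have curve $G_{\sqrt m\mu}$, and Lemma 1 finishes the proof. ∎

### A.4 Proof of Lemma 2

Assume $\nu>0$. Let $a=\sqrt m\nu$, and let $N$ be standard normal.

*Step 1 (Hinge comparison).* Fix $s$ and $x\in\mathbb R$. Let $M_j$ be the sum of the first $j$ scores. We use Lindeberg's replacement method with
$$g_j(y)=\mathbb E(y+\sqrt j\,\nu N-x)_+ .$$
For $j\ge1$, $g_j$ is convex and $1$-Lipschitz, with $|g_j'''|\le1/(j\nu^2)$. Expand $g_j(y+S)$ and $g_j(y+\nu N)$ to second order, where $S$ is any of the scores. Since $\mathbb ES=0$, $\mathbb ES^2\le\nu^2$ and $g_j''\ge0$,
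$$\mathbb Eg_j(y+S)\le g_{j+1}(y)+\frac{(\kappa+\mathbb E|N|^3)\nu}{6j}\le g_{j+1}(y)+\frac{\kappa\nu}j .$$
Start from $\mathbb E(M_m-x)_+\le\mathbb Eg_1(M_m)$, and apply this conditionally on the past, from the last score to the first. Using $g_{m+1}\le g_m+\nu$, we obtain
$$\mathbb E(M_m-x)_+\le\mathbb E(aN-x)_++e,\qquad e=c\kappa\nu\log(2m).\tag{10}$$

For fixed prompts the scores are independent. Add independent centered Gaussians to make each variance exactly $\nu^2$. This can only increase the left side of (10), and the third moments remain $O(\kappa\nu^3)$. For independent centered $X_j$ of total variance $a^2$, Goldstein (2010) gives
$$W_1\Big(\sum_jX_j,\ aN\Big)\le a^{-2}\sum_j\mathbb E|X_j|^3,$$
where $W_1$ is the Wasserstein distance. So in this case (10) holds with $e=c\kappa\nu$.

*Step 2 (A differential inequality).* Since $0\le\phi\le1$, (4) gives $p'\le\mathbb E(M_m-x)_++xp$. Choose $x=a\Phi^{-1}(1-p)$. Then $\mathbb E(aN-x)_++xp=a\mathcal I(p)$, so
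$$p'(s)\le a\,\mathcal I(p(s))+e\quad\text{a.e.}\tag{11}$$
If $p(s)\in\{0,1\}$, the right side of (4) is zero and (11) still holds.

*Step 3 (Integration).* Fix $e'>e$. We show that $1-p(1)\ge G_a(p(0)+e')-e'$. We may assume $p(0)+e'<1$. The function
$$y(s)=\Phi\big(\Phi^{-1}(p(0)+e')+as\big)$$
solves $y'=a\mathcal I(y)$. Choose $s_*\in[0,1]$ such that $y\le1/2$ on $[0,s_*)$ and $y\ge1/2$ on $(s_*,1]$. Put $\bar p(s)=y(s)+e'(s-s_*)$.

The added term moves $y$ away from $1/2$, so $\mathcal I(\bar p)\le\mathcal I(y)$. Therefore $\bar p'\ge a\mathcal I(\bar p)+e'$, and $\bar p(0)\ge p(0)$.

Suppose $p(1)>\bar p(1)$, and let $s_0$ be the last point at which $p=\bar p$. By (11) and continuity of $\mathcal I$, we have $p'<\bar p'$ a.e. just after $s_0$, a contradiction. Hence
$$1-p(1)\ge1-y(1)-e'=G_a(p(0)+e')-e' .$$
Taking $e'=2e$ proves the lemma. ∎

### A.5 Proof of Proposition 3

Rescale so that $\lambda=1$. Write $r=R/\sqrt{d_{\rm eff}}$ and $\nu=\mu_{\rm eff}\ge r$. For a large enough constant in its definition, $\Lambda_m\ge2\nu$, so we may assume $\nu<1/2$.

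If $m\nu^3\ge8$, then
$$\sqrt m\nu\ge2\sqrt{2\log(1/\nu)}\ge2\Phi^{-1}(1-\nu).$$
In that case $G_{\sqrt m\nu}(\nu)\le\nu$, and the claimed bound is nonpositive. So we may also assume $m\nu^3<8$.

For each prompt, apply Proposition 2 to $F_0=F_{w,x}$ and $F_1=F_{w',x}$, with
$$\lambda_0=1-2\tau\ge\tfrac12,\qquad\chi=\min\{1,(\rho-\lambda_0)_+/\tau\}.$$
Then $|\nabla\chi|\le\mathfrak h/\tau$. The two summands of $\mathcal E$ are at most $8|\Delta|\mathfrak h$ and $6|\Delta|\mathfrak h/\tau$, and $8+6/\tau\le8/\tau$. By Hölder's inequality,
$$\big\||\Delta|\mathfrak h\big\|_3\le\|\Delta\|_{12}\|\mathfrak h\|_4\le2^{1/4}Krh .$$
The norms of the two summands therefore add up to at most $10Khr/\tau$, in both $L^2$ and $L^3$. By (3), $\|S_s\|_2\le\nu$ and $\|S_s\|_3\lesssim K\nu$. Lemma 2 applies with $\kappa\lesssim K^3$.

Since $\rho\ge s_{\min}(\nabla F_0)-|\nabla\Delta|$, Markov's inequality gives
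$$\mathbb P(\chi<1)=\mathbb P(\rho<1-\tau)\le\epsilon+(Kr/\tau)^4 .$$
At either endpoint, the censored and true transcripts differ with probability at most
$$m\epsilon+(K/\tau)^4m\nu^4\le m\epsilon+8(K/\tau)^4\nu .$$
Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 2

Let $V=(w_0,\tilde w_T)$, and let $\pi_V,\pi_V'$ be the conditional laws of $w_T$ given $V$ under $D,D'$. Set
$$\mathcal G(V)=\{w\in\mathcal W:|w-\tilde w_T|\le(1-\theta)R/2\}.$$
By Proposition 1, $w_T\in\mathcal G(V)$ with probability at least $1-\delta$ under each dataset.

*Step 1 (Removing the bad event).* Condition each of $\pi_V,\pi_V'$ on $\mathcal G(V)$ if it gives that set positive mass. If only one does, use its conditioned law for both. If neither does, use the same fixed point mass for both. This changes each joint law of $(V,w_T)$ by at most $\delta$ in total variation. Afterwards, for each $V$, the two conditional laws are either equal or both supported on $\mathcal G(V)$.

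*Step 2 (Conditional envelope).* Write $G=G_{(1-\theta)\sqrt m\mu_{\rm eff}}$. Fix a test in the modified experiment, with errors $\alpha,\beta$ and conditional errors $\alpha(V),\beta(V)$. Proposition 3, with $(1-\theta)R$ in place of $R$, applies to any two points of $\mathcal G(V)$, with slack at most $\Lambda_m$. Average over the two points and use convexity of $G$ to get
$$\beta(V)\ge G(\alpha(V)+\Lambda_m)-\Lambda_m .$$
This also holds when the two conditional laws are equal, which includes the case $\theta=1$.

*Step 3 (Composition).* Consider the experiment that reveals $V$ and an independent Gaussian observation with curve $G$. By Proposition 1, its curve is at least $f_{\sigma/\theta}\otimes G$. Given $V$, apply the optimal test of level $\min\{1,\alpha(V)+\Lambda_m\}$ to the Gaussian observation. This test has type-I error at most $\alpha+\Lambda_m$. By Step 2, its type-II error is at most $\beta+\Lambda_m$. Hence
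$$\beta\ge[f_{\sigma/\theta}\otimes G]_{\Lambda_m}(\alpha).$$
Lemma 1 undoes Step 1 and gives (6).

For (7), take $f_{\sigma/\theta}=G_{\theta\mu_{\rm tr}}$. The minimum over $\theta$ of $\theta^2\mu_{\rm tr}^2+(1-\theta)^2m\mu_{\rm eff}^2$ is $\mu_m^2$. ∎

### A.7 Proof of Corollary 1

Constants in this proof depend only on $H$. We may assume $M\le\sqrt d$, since otherwise the permitted slack exceeds $1$. Write $\bar W_l=W_l/\sqrt d$ and $y_l=\bar W_lx_{l-1}$, so that $F_w=y_H$. Let
$$\mathcal O=\{w:\|\bar W_l\|_{\rm op}\le6\text{ for all }l\}.$$
With $D_l=\operatorname{diag}(\tanh'y_l)$, the Jacobian is $J_w=\bar W_HD_{H-1}\bar W_{H-1}\cdots D_1\bar W_1$.

*Step 1 (Curvature).* On $\mathcal O$, the matrices $A_l=\partial F_w/\partial x_l$ and $B_l=\nabla y_l$ have bounded operator norms. With $\odot$ the entrywise product, the chain rule gives
$$\partial_uJ_w=\sum_{l<H}A_l\operatorname{diag}(\tanh''y_l\odot B_lu)B_l,$$
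$$\nabla^2\langle v,F_w\rangle=\sum_{l<H}B_l^\top\operatorname{diag}(\tanh''y_l\odot A_l^\top v)B_l .$$
For unit $u,v$, each diagonal matrix has bounded Hilbert–Schmidt norm. Thus $\mathfrak h_{F_w}\lesssim1$, and $F_w$ is regular.

*Step 2 (Stability).* For $w,w'\in\mathcal O$, put $E_l=\bar W_l'-\bar W_l$. Then $y_l'-y_l=\bar W_l'(x_{l-1}'-x_{l-1})+E_lx_{l-1}$ and $|D_l'-D_l|\lesssim|y_l'-y_l|$. Induction on $l$ and telescoping of the product $J_w$ give
$$|F_{w'}-F_w|+|J_{w'}-J_w|\lesssim\sum_l\big(|E_l|+|E_lx_{l-1}|\big).$$
Each $x_{l-1}$ is an odd, $O(1)$-Lipschitz function of $z$, so it is centered. Gaussian concentration gives $\|e\cdot x_{l-1}\|_p\lesssim\sqrt p\,|e|$ for every row $e$ of $E_l$ and every $p\ge2$. Minkowski's inequality in $L^{p/2}$ then gives $\|E_lx_{l-1}\|_p\lesssim\sqrt p\,|E_l|$. Therefore
$$\|F_w-F_{w'}\|_{1,p}\lesssim\sqrt{p/d}\;|w-w'| .\tag{12}$$

*Step 3 (A Gaussian reference point).* Let $g=w_0-(\sigma C/b)\sum_t\eta_t\zeta_t$. Its entries are independent centered Gaussians with a common variance in $[1,2]$. Clipping gives $|w_T-g|\le M$.

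A standard Gaussian matrix with at most $d$ rows and columns has operator norm at most $3\sqrt d$, except with probability $e^{-d/2}$. Since $3\sqrt2+1<6$, both $g$ and $w_T$ lie in $\mathcal O$, except with probability $He^{-d/2}$.

*Step 4 (Nondegeneracy at $g$).* Here probabilities are over $(g,Z)$, and $X_l=\nabla x_l$ is computed with weights $g$. We show by induction that $|X_l|^2\ge c_ld$ for some $c_l>0$, except with probability $O(e^{-cd})$. We start from $X_0=I$. We may assume $|x_l|^2\le2d$ for all $l$, since this is automatic for $l\ge1$ and fails for $l=0$ with probability at most $e^{-cd}$.

Condition on $Z$ and the earlier layers. With $a_j$ the rows of $\bar W_l$,
$$|X_l|^2=\sum_{j=1}^d\tanh'(a_j\cdot x_{l-1})^2\,|X_{l-1}^\top a_j|^2$$
is a sum of independent terms. The Gaussian quadratic form $|X_{l-1}^\top a_j|^2$ has mean at least $c_{l-1}$, and its second moment is at most three times its squared mean. By Paley–Zygmund, it is at least $c_{l-1}/2$ with probability at least $1/12$.

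The variance of $a_j\cdot x_{l-1}$ is at most $4$, so $\mathbb P(|a_j\cdot x_{l-1}|>10)<1/24$. Each term is therefore at least $\tanh'(10)^2c_{l-1}/2$ with probability at least $1/24$. Hoeffding's inequality completes the induction.

Now condition on $Z$ and all hidden layers, with $|X_{H-1}|^2\ge c_{H-1}d$ and $\|X_{H-1}\|_{\rm op}\le6^H$. For a fixed unit vector $v$, the quantity $|J_g^\top v|=|X_{H-1}^\top\bar W_H^\top v|$ is an $O(d^{-1/2})$-Lipschitz function of a standard Gaussian vector. Its second moment is at least $c_{H-1}$. By Gaussian concentration, it exceeds a constant $4\lambda>0$, except with probability $O(e^{-cd})$.

Take a union bound over a net of the unit sphere in $\mathbb R^k$ with mesh $2\lambda/6^H$ and size $e^{O(k)}$. On $\mathcal O$ we have $\|J_g\|_{\rm op}\le6^H$. When $k/d$ is below a small constant, this gives
$$\mathbb P\big(s_{\min}(J_g(Z))<2\lambda\big)\lesssim e^{-cd}.$$

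*Step 5 (Transfer to the trained weights).* The latent $Z$ is independent of training. On $\{g,w_T\in\mathcal O\}$, apply (12) and Markov's inequality with $p$ a small multiple of $d/M^2$. This gives
$$\mathbb P_Z(|J_{w_T}-J_g|>\lambda)\lesssim e^{-cd/M^2},$$
and the bound is trivial if that choice has $p<2$. Consequently, over training and $Z$ jointly,
$$\mathbb P\big(s_{\min}(J_{w_T}(Z))<\lambda\big)\le\epsilon^2\quad\text{for some }\epsilon\lesssim e^{-c'd/M^2}.$$
Define $\mathcal W=\{w\in\mathcal O:\mathbb P_Z(s_{\min}(J_w)<\lambda)\le\epsilon\}$. By Markov's inequality, $\mathbb P(w_T\notin\mathcal W)\le\epsilon+He^{-d/2}$ on either dataset.

Assumptions 1–2 now hold with $h,K\lesssim1$ and $d_{\rm eff}\gtrsim d$. Apply Theorem 2 with $R=B_T/n$, $\tau=1/4$ and a single fixed prompt. ∎

### A.8 Proof of Proposition 4

*Part (a).* An envelope $[G_0]_\Gamma$ forces total variation at most $2\Gamma$, so the optimality claim follows from the displayed lower bound. It suffices to match each term of $\Gamma_m$ with a function of one latent coordinate. We use the inequality
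$$d_{\rm TV}(P^{\otimes m},Q^{\otimes m})\gtrsim\min\{1,\sqrt m\,d_{\rm TV}(P,Q)\}\tag{13}$$
of Kontorovich (2025).

*First term.* Take $F_0(z)=z$ and $F_1(z)=(1+\omega/2)z$. The constraints hold, and the event $\{|Y|>1\}$ shows that $d_{\rm TV}(P_0,P_1)\gtrsim\omega$. Apply (13).

For the other two terms, take $F_0=g+e$ and $F_1=g-e$, with $g$ odd and $e$ even and centered. The two maps then have equal means and equal variances.

*Second term.* Let $g(z)=z$ and $e(z)=a(\cos\beta z-\mathbb E\cos\beta Z)$, where
$$a=\tfrac12\min\{r,h\},\qquad\beta=\sqrt{h/\min\{r,h\}}\ge1 .$$
Then $\bar v\ge1$, $\|\Delta\|_2\le r$ and $|e''|\le h/2$. Furthermore,
$$\mathbb E\sin(\beta F_0)-\mathbb E\sin(\beta F_1)=2\mathbb E[\cos(\beta Z)\sin(\beta e(Z))]=2a\beta\operatorname{Var}(\cos\beta Z)+O((a\beta)^3).$$
The variance equals $(1-\exp(-\beta^2))^2/2\ge0.19$, and $a\beta\le h/2$ is small. Hence $d_{\rm TV}(P_0,P_1)\gtrsim a\beta=\tfrac12\sqrt{h\min\{r,h\}}$. Apply (13).

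*Third term.* Fix a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $a\ge2$, let
$$g(z)=\int_0^z\psi\big(a(|y|-a)\big)\,dy .$$
Then $\operatorname{Var}g\ge1/2$ and $\|g''\|_4^4\lesssim a^3\varphi(a)$. Choose $a$ such that $a^3\varphi(a)=c'h^4$, with $c'$ small enough that $\|g''\|_4\le h/2$. Then $a^2\asymp\log(1/h)$, and $g(Z)$ equals its maximum with probability at least
$$\pi:=\mathbb P(Z\ge a+1/a)\gtrsim\varphi(a)/a\gtrsim h^4/\log^2(1/h).$$
Let $e=\varepsilon e_0$, where $e_0$ is smooth, even, centered and equal to $1$ on $\{|z|\ge1\}$. For small enough $\varepsilon>0$, the distance and curvature constraints hold and $F_1<\max g$ everywhere. Meanwhile, $F_0=\max g+\varepsilon$ with probability at least $\pi$. Thus
$$d_{\rm TV}(P_0^{\otimes m},P_1^{\otimes m})\ge1-(1-\pi)^m\ge\tfrac12\min\{1,m\pi\}.$$

*Part (b).* Take $q=1$, a constant step size $\eta$, a scalar parameter with $w_0=0$, and $\ell(w;\xi)=-\xi w$ for $|\xi|\le C$. Let the differing records be $\pm C$, and let
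$$F_w(z)=w+z_1+\dots+z_d .$$
The assumptions hold with $\mathcal W=\mathbb R$, $\lambda=\sqrt d$, $L=0$, $R=2C\eta T/n$ and the stated values of the other parameters.

The two laws of $w_T$ are Gaussian, with mean gap $R$ and common variance $T\eta^2\sigma^2C^2/n^2=R^2/\mu_{\rm tr}^2$. The average of the $m$ releases is sufficient. It is Gaussian, with mean gap $R$ and variance $R^2/\mu_{\rm tr}^2+d/m$, which gives the claimed curve. ∎
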